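# A CHARACTERIZATION OF BOX-GREEDY INTEGER AND MIXED-INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonnegative matrix, let $c$ be a positive vector, and require some or all variables to be integral. The resulting program is *box-greedy* if the greedy algorithm maximizes $c^Tx$ subject to $Ax\le b$, $0\le x\le h$, for all $b$ and $h$. We characterize these programs by forbidden threshold submatrices, each of which is tested by one greedy run, and we determine the exact worst-case ratio of the greedy algorithm. The continuous case is a theorem of Faigle, Hoffman, and Kern. If every column has at most $q$ nonzero entries, $q$ fixed, one can recognize box-greedy programs and find a box-greedy order, when there is one, in polynomial time. Under the exponential time hypothesis, the exponent cannot be sublinear in $q$. It is essential that the box varies: deciding greedy optimality for all $b$ is coNP-complete for the $(0,1)$-knapsack problem, and also for integer programs with two rows and no upper bounds.

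**Key words.** greedy algorithm, integer program, knapsack problem

**AMS subject classifications.** 90C10, 90C11, 90C27, 68Q17

## 1. Introduction

A proof that the greedy algorithm succeeds is most valuable where no other efficient algorithm is available. For packing problems

$$\max c^Tx\quad\text{s.t. } Ax\le b,\quad 0\le x\le h,\quad x_j\in\mathbb Z\ \ (j\in\mathcal Z),\tag{1.1}$$

this happens once integer variables are present, since a single row then makes the problem NP-hard.

For $\mathcal Z=\emptyset$, Hoffman, Kolen, and Sakarovitch (1985) found the $(0,1)$-matrices on which the greedy algorithm succeeds for all $b$, all $h$, and all nonincreasing $c\ge0$. Faigle, Hoffman, and Kern (1996) settled the same question for nonnegative matrices by a condition on quasi-diagonal submatrices. In the $(0,1)$ case, integral data give an integral greedy solution. For general coefficients they do not, and the integer problem is left uncovered.

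Work on the integer problem has concentrated on one row. Without upper bounds, Magazine, Nemhauser, and Trotter (1975) and Hu and Lenard (1976) give a recursive test for whether greedy optimality survives the addition of a new first item (see also Vizvári (1992)). Kozen and Zaks (1994) bound the smallest counterexample for a coin system, and Pearson (2005) recognizes greedy coin systems in polynomial time. With upper bounds, Deineko and Woeginger (2011), extending Zukerman et al. (2001), give inequalities under which the knapsack problem is easy. The same inequalities appear in Young's (2024) description of completely greedy coin sets. We know of no corresponding characterization for several rows with general coefficients.

In §2 we give one for arbitrary nonnegative $A$, positive $c$, and $\mathcal Z$. If the $n$ columns have at most $q$ nonzero entries each, at most $n^{q+1}$ explicit greedy runs decide the question, regardless of the size of the entries. In §3 we find a box-greedy order when one exists, approximate the best order for pure integer programs, and prove a conditional lower bound on the exponent.

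In §4 we show that letting both $b$ and $h$ vary, as Faigle, Hoffman, and Kern do, is what makes the integer question tractable. With either vector fixed, it is coNP-complete for one row. Without upper bounds it is coNP-complete for two rows. Thus, unless P = NP, the classical one-row tests have no polynomial extension to two rows and general objectives.

## 2. Box-greedy programs

Let $A\in\mathbb R_+^{m\times n}$ have rows $A_i$ and nonzero columns $A^j$, and let $c>0$. Column $j$ is *integer* if $j\in\mathcal Z$ and *continuous* otherwise. To include binary variables, we prescribe a ceiling $u_j\in\{1,2,\dots,\infty\}$ for every integer column. For continuous columns, $u_j=\infty$. We call these data, with the order of the columns, a *program*. We write $e_j$ for the unit vectors, $\vee$ for the componentwise maximum, and $q$ for the largest number of nonzero entries in a column.

Starting from zero, the *greedy algorithm* raises $x_1,\dots,x_n$ in turn to the largest value feasible in (1.1). Its output is denoted by $x^*$. The *ratio* $\rho\in[1,\infty]$ of the program is the least number such that

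$$c^Tx\le\rho\,c^Tx^*$$

for all $b\ge0$, all $0\le h\le u$, and all feasible $x$. The program is *box-greedy* if $\rho=1$.

Two columns *meet* if both are positive in some row. The order is *proper* if no continuous column meets a later integer column.

Let $0\le z\le u$ be integral on $\mathcal Z$, with $z_j=0$. We call $z$ *$j$-irredundant* if every $k$ with $z_k>0$ has a *witness*, that is, a row $i$ with $a_{ik}>0$ and

$$\begin{aligned}A_iz&<a_{ij}+a_{ik}&&\text{if $k$ is integer},\\ A_iz&\le a_{ij}&&\text{if $k$ is continuous}.\end{aligned}\tag{2.1}$$

Either inequality forces $a_{ij}>0$, so $z$ uses only columns that meet $j$. Decreasing components of $z$, subject to integrality, preserves irredundance. For a set $R$ of columns, let $W(j,R)$ be the supremum of $c^Tz$ over the $j$-irredundant vectors supported in $R$. Put $W_j=W(j,\{j+1,\dots,n\})$.

**LEMMA 1.** *If the order is not proper, then $\rho=\infty$. In any case, $\rho\ge W_j/c_j$ for all $j$.*

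*Proof.* Suppose that the continuous column $j$ meets the integer column $k>j$. Take $b=A^k\vee\varepsilon A^j$ and $h=\varepsilon e_j+e_k$ with $\varepsilon>0$ small. Then $x^*=\varepsilon e_j$, while $e_k$ is feasible. Hence $\rho=\infty$.

Next let $z$ be $j$-irredundant and supported after $j$. Take $b=Az\vee A^j$ and $h=z+e_j$. The greedy algorithm sets $x_j^*=1$ and leaves the capacity $(Az-A^j)\vee0$. Every column used by $z$ is now blocked by its witness. So $c^Tx^*=c_j$, while $z$ is feasible. $\square$

The converse uses an exchange argument of the kind found in Faigle, Hoffman, and Kern (1996) and, for extendible systems, in Mestre (2006).

**PROPOSITION.** *If the order is proper, then $\rho=\max\{1,W_1/c_1,\dots,W_n/c_n\}$.*

*Proof.* Denote the maximum by $\omega$. We prove $\rho\le\omega$ by induction on $n$, the case $n=1$ being clear. Let $x$ be feasible, so that $x_1\le x_1^*$.

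Suppose that $x_1<x_1^*$. Put $\theta=1$ if column 1 is integer and $\theta=x_1^*-x_1$ otherwise. Consider the vectors $z$ with $0\le z\le x$ and $z_1=0$ for which $x+\theta e_1-z$ is feasible. They form a compact set containing $x-x_1e_1$. Choose one with the least sum of components, and let $z_k>0$.

If $k$ is integer, lowering $z_k$ by 1 violates some row $i$. Then $a_{ik}>0$ and

$$A_ix+\theta a_{i1}-A_iz+a_{ik}>b_i\ge A_ix,$$

so $A_iz<\theta a_{i1}+a_{ik}$. If $k$ is continuous, some row $i$ with $a_{ik}>0$ is tight at $x+\theta e_1-z$, so $A_iz\le\theta a_{i1}$. In both cases $k$ meets column 1.

Thus $z$ is 1-irredundant if column 1 is integer. If column 1 is continuous, properness shows that $z$ uses only continuous columns, and $z/\theta$ is 1-irredundant. Either way, $c^Tz\le\omega\theta c_1$.

After finitely many such steps (none if $x_1=x_1^*$), we have a feasible $x'$ with $x_1'=x_1^*$ and

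$$\sum_{k>1}c_kx_k\le\omega c_1(x_1^*-x_1)+\sum_{k>1}c_kx_k'.$$

By induction, with right-hand side $b-x_1^*A^1$, the last sum is at most $\omega\sum_{k>1}c_kx_k^*$. Since $\omega\ge1$, we obtain $c^Tx\le\omega c^Tx^*$. $\square$

The irredundant vectors may be exponentially many, and each has its own choice of witnesses. We now group them into a few knapsack problems.

Fix $j$ and a set $I$ of rows in which $A^j$ is positive. Put $\bar a_{ik}=a_{ik}$ for integer $k$ and $\bar a_{ik}=0$ for continuous $k$. For every $i\in I$, choose a *threshold*

$$t_i\in\{\bar a_{ik}\mid k>j,\ a_{ik}>0\},$$

and let

$$J=\{k>j\mid a_{ik}>0\text{ and }\bar a_{ik}\ge t_i\text{ for some }i\in I\}.$$

The submatrix $B$ with rows $I$ and columns $\{j\}\cup J$, together with $t$, is a *threshold submatrix* led by $j$. Each column leads at most $n^q$ of them. To $B$ belongs the system

$$\begin{aligned}A_iz&<a_{ij}+t_i&&(i\in I,\ t_i>0),\\ A_iz&\le a_{ij}&&(i\in I,\ t_i=0),\end{aligned}\tag{2.2}$$

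where $0\le z\le u$ is supported in $J$ and integral on $\mathcal Z$. Its solution set is bounded. Let $\operatorname{opt}(B)$ be the supremum of $c^Tz$ on this set.

For a proper order, let $z^B$ be the result of one greedy run on (2.2), in which integer variables respect the strict inequalities and continuous variables may attain equality. The *weight* of $B$ is

$$w(B)=c^Tz^B/c_j.$$

For a pure integer program with integral $A$, this is the ordinary greedy run on the columns $J$ with capacities $a_{ij}+t_i-1$.

**THEOREM 1.** *A program is box-greedy if and only if its order is proper and $w(B)\le1$ for every threshold submatrix $B$. For every proper order,*

$$\rho=\max\Big\{1,\ \max_j\ \max_{B\text{ led by }j}\operatorname{opt}(B)/c_j\Big\}.\tag{2.3}$$

*Proof.* Every solution of (2.2) is $j$-irredundant, because a row that places $k$ in $J$ is a witness for $k$.

Conversely, let $z$ be $j$-irredundant and supported after $j$. Assign a witness to each column used by $z$. Let $I$ be the set of assigned rows, and let $t_i$ be the least $\bar a_{ik}$ among the columns assigned to $i$. Then $z$ is supported in $J$. Inequality (2.1) for a column attaining $t_i$ is the $i$th inequality of (2.2). Hence

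$$W_j=\max\{\operatorname{opt}(B)\mid B\text{ led by }j\},\tag{2.4}$$

and the proposition gives (2.3).

Assume that the order is proper. Replace the strict inequalities of (2.2) by $A_iz\le a_{ij}+t_i-\varepsilon$. For small $\varepsilon>0$, this is an instance of (1.1) on the columns after $j$: take $h=u$ on $J$ and $h=0$ elsewhere, and make $b_i$ large for $i\notin I$. As $\varepsilon\to0$, its optimum tends to $\operatorname{opt}(B)$.

Its greedy solution tends to $z^B$. Indeed, by properness, the value of an integer variable does not depend on the continuous variables, so it is constant for small $\varepsilon$. The remaining values depend continuously on $\varepsilon$. Consequently $c^Tz^B\le\operatorname{opt}(B)$, and

$$c^Tz^B=\operatorname{opt}(B)\quad\text{if the columns after $j$ form a box-greedy program.}\tag{2.5}$$

Necessity now follows from Lemma 1 and (2.3). For sufficiency, we use backward induction, as Magazine, Nemhauser, and Trotter (1975) do for one row. If the columns after $j$ form a box-greedy program, then (2.4), (2.5), and the bounds $w(B)\le1$ give $W_j\le c_j$. By the proposition, the columns $j,\dots,n$ form a box-greedy program as well. $\square$

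The vectors $z^B$ do not depend on $c$. So the positive objectives that make a given proper order box-greedy are described by at most $n^{q+1}$ explicit linear inequalities.

We note two specializations.

**COROLLARY 1.** *If all variables are continuous, then $W_j$ is the maximum of*

$$\sum_s c_{k_s}\,a_{i_sj}/a_{i_sk_s}$$

*over all rows $i_1,\dots,i_r$ in the support of $A^j$ and all columns $k_1,\dots,k_r>j$ such that $(a_{i_sk_{s'}})$ is diagonal with positive diagonal.*

*Proof.* Each such choice gives the irredundant vector $z_{k_s}=a_{i_sj}/a_{i_sk_s}$. Conversely, all thresholds are zero, so (2.2) is a linear system. Choose $I$ and a solution $z$ with $c^Tz=W_j$ so that $|I|+|\operatorname{supp}z|$ is least. There is a basic optimal solution, hence $|\operatorname{supp}z|\le|I|$.

For every $i\in I$, some column used by $z$ is positive in row $i$ and in no other row of $I$, since otherwise $i$ could be dropped. So the submatrix is diagonal after a permutation, and $z$ has the stated form. $\square$

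For $c=\mathbf 1$, these sums are the quasi-diagonal weights of Faigle, Hoffman, and Kern. If they are at most 1, then $W_j\le c_j$ for every nonincreasing $c>0$. This recovers their characterization. The next statement shows that the inequalities of Deineko and Woeginger (2011) are exactly the one-row case.

**COROLLARY 2.** *A pure integer program with the single row $a=(a_1,\dots,a_n)$ and $u=\infty$ is box-greedy if and only if $c_j\ge\lceil a_j/a_{j+1}\rceil c_{j+1}$ for all $j<n$.*

*Proof.* Let $\mu=\lceil a_j/a_{j+1}\rceil$. The vector $\mu e_{j+1}$ is $j$-irredundant, which gives necessity.

Suppose that the columns after $j$ form a box-greedy program, and let $z$ be a $j$-irredundant vector on them. Then $z_{j+1}\le\mu$. For $b=\max\{az,\mu a_{j+1}\}$ and $h=z\vee\mu e_{j+1}$, the greedy solution is $\mu e_{j+1}$ by (2.1). Hence $c^Tz\le\mu c_{j+1}\le c_j$, and backward induction applies. $\square$

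With integer variables, the size of a minimal obstruction is not bounded in terms of $q$. Take $u=\mathbf 1$, the row $(r,1,\dots,1)$ with $r\ge2$ ones, and $c=(2^r-2,2^{r-1},\dots,2,1)$. The greedy algorithm fails for $b=r$. After any column is deleted, every value is at least the sum of the later ones, and the program is box-greedy.

## 3. Recognition complexity of box-greedy programs

From now on, $A$ and $c$ are integral and encoded in binary. We build orders by successive elimination, as is done for inductive independence in graphs (cf. Ye and Borodin (2012)). The difficulty here is that evaluating $W(j,R)$ requires solving knapsack problems on columns that have not yet been ordered.

**THEOREM 2.** *Let $q$ be fixed.*

(a) *Box-greediness can be decided in polynomial time, with $O(qn^{q+2})$ arithmetic operations once the nonzero entries are listed.*

(b) *In polynomial time, one can find a box-greedy order of the columns or decide that none exists.*

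(c) *For pure integer programs and fixed $\varepsilon>0$, one can find in polynomial time an order whose ratio is at most $1+\varepsilon$ times the least ratio of any order.*

*Proof.* (a) There are at most $n^{q+1}$ threshold submatrices, and each weight takes $O(qn)$ operations, including rounding. In each run at most $q$ continuous variables become positive, so all numbers have polynomial length.

(b) Suppose that a box-greedy order exists. If an integer column $j$ meets a later integer column $k$, then $e_k$ is $j$-irredundant, so $c_j\ge c_k$. Sort the order stably so that the integer columns come first, by nonincreasing value. This reverses no pair of columns that meet, and hence changes no $W_j$.

We may therefore look for an order made of the following *blocks*: the classes of integer columns of equal value, by decreasing value, and then all continuous columns.

Treat the blocks from last to first. Let $K$ be the current block and $L$ the union of the later blocks, which already has a box-greedy order. Start with $R=K$. Repeatedly choose $j\in R$ with

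$$W(j,R\cup L)\le c_j,\tag{3.1}$$

give it the first free position in the block, and delete it from $R$. If this never fails, the resulting order is box-greedy by the proposition. If a box-greedy order exists, it never fails, because the first element of $R$ in the sorted order satisfies (3.1).

It remains to test (3.1). For the continuous block, use Corollary 1. For each of the at most $2^q$ row sets $I$ and each $i\in I$, select the best column, if there is one, that is positive in row $i$ and in no other row of $I$.

In an integer block, all columns of $R$ have value $c_j$. So (3.1) holds exactly when

1. $W(j,L)\le c_j$, and
2. no $j$-irredundant $z$ on $R\cup L$ satisfies $z\ge e_k$, $z\ne e_k$, for some $k\in R\setminus\{j\}$.

The first condition is tested by (2.4) and (2.5), using the known order of $L$. For the second, irredundance is preserved under decreasing components. It is thus enough to check (2.1) for the vectors $e_k+e_l\le u$ with $l$ integer, and for $e_k+\delta e_l$ with $l$ continuous and $\delta>0$ sufficiently small.

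(c) By (2.4), $W(j,R)$ is the largest optimum of at most $n^q$ bounded knapsack problems with at most $q$ constraints. Binary splitting of the variables turns these into $(0,1)$-problems of polynomial size. For a fixed number of constraints, the latter have a polynomial approximation scheme (Frieze and Clarke (1984)). So we can compute $\widetilde W(j,R)$ with $\widetilde W\le W\le(1+\varepsilon)\widetilde W$.

Start with the set $R$ of all columns. Repeatedly remove a column minimizing $\widetilde W(j,R)/c_j$ and place it next. Let $\rho^*$ be the least ratio, and let $j^*$ be the first element of $R$ in an order attaining it. The chosen $j$ satisfies

$$W(j,R)/c_j\le(1+\varepsilon)W(j^*,R)/c_{j^*}\le(1+\varepsilon)\rho^*.$$

The proposition completes the proof. $\square$

For continuous programs, Corollary 1 needs only $2^q$ tests per column. We show that no such saving is to be expected for integer programs.

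In the constructions below all variables are integer, and we regard a vector as a multiset of *items*. We write $c(X)$ for the value of a column $X$ and let $D$ be one more than the largest column sum. A column is *dominant* if its value is at least $D$ times every later value.

**LEMMA 2.** *In a pure integer program with integral $A$, a $j$-irredundant vector has at most $\sum_i a_{ij}\le D-1$ items. In particular, $W_j\le c_j$ if column $j$ is dominant.*

*Proof.* If row $i$ is a witness for $r\ge1$ items, one of them from column $k$, then $r-1\le A_iz-a_{ik}<a_{ij}$. Hence $r\le a_{ij}$. $\square$

**THEOREM 3.** *Deciding whether a pure integer program is box-greedy is coW[1]-hard with the number $m$ of rows as parameter, even if $u=\infty$ and $c$ is nonincreasing. Unless the exponential time hypothesis fails, it cannot be done in time $f(m)\ell^{o(m)}$, where $f$ is computable and $\ell$ is the input length.*

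*Proof.* Deciding whether a graph $G$ on $\{1,\dots,N\}$ has a clique of size $k\ge2$ is W[1]-hard. Under the hypothesis, it cannot be done in time $f(k)N^{o(k)}$ (Chen et al. (2006)). We construct in polynomial time a program with $k+3$ rows that is box-greedy exactly when there is no such clique.

Let $M=kN$, and regard $N+1,\dots,M$ as isolated vertices. For $t=(t_0,\dots,t_k)\in\{1,\dots,M\}^{k+1}$, put

$$F(t)=-(t_0+\dots+t_k-M-1)^2-\#\{(i,l)\mid 1\le i<l\le k,\ t_it_l\text{ is not an edge}\}.$$

Then $F\le0$, and $F$ attains 0 exactly when $G$ has a $k$-clique.

We first rewrite $F$, with brackets denoting truth values. Apart from terms in at most one variable, $F$ is a sum of terms $\phi(t_i,t_l)$. Here $\phi(s,s')$ is $-2ss'$ minus a function with values in $\{0,1\}$. Hence

$$\Delta_{\alpha\beta}=\phi(\alpha+1,\beta+1)-\phi(\alpha+1,\beta)-\phi(\alpha,\beta+1)+\phi(\alpha,\beta)\le0,$$

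and

$$\phi(s,s')=\phi(s,1)+\phi(1,s')-\phi(1,1)+\sum_{1\le\alpha,\beta<M}\Delta_{\alpha\beta}\big(1-[s\le\alpha\text{ or }s'\le\beta]\big).$$

Collect the terms in $t_i$ alone into $U_i(t_i)$. Choose a positive integer $\Lambda$ at least as large as every increment $U_i(s+1)-U_i(s)$. Then $U_i(s)-\Lambda2^s$ is nonincreasing, so it is a constant plus a nonnegative combination of the functions $[s\le\alpha]$. Altogether,

$$F(t)+F_0=\Lambda\sum_{i=0}^k2^{t_i}+\sum_{\nu=1}^E\gamma_\nu\,[\,t_i\le d_i^\nu\text{ for some }i\,].\tag{3.2}$$

Here $E=O(k^2M^2)$, the $\gamma_\nu$ are nonnegative integers, and $d^\nu\in\mathbb Z_+^{k+1}$. The integer $F_0$ is positive because $F\le0$. Let $\sigma=\sum_\nu d^\nu$.

The matrix has rows $0,\dots,k$, a *capacity row*, and a *counting row*. Its columns are, in order,

$$\begin{aligned}
&A^1=(\sigma+\mathbf 1;\,2^E;\,E),\qquad P=(0;\,2^E;\,0),\\
&Y_\nu=(d^\nu;\,2^{\nu-1};\,0),\quad Z_\nu=(d^\nu;\,2^{\nu-1};\,1)&&(\nu=E,\dots,1),\\
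&R_{0s},\dots,R_{ks},\quad\text{where }R_{is}=(se_i;\,0;\,0)&&(s=M,\dots,1).
\end{aligned}$$

Values are assigned from the last column backward:

- $c(R_{is})=\Lambda2^s$;
- $c(Z_\nu)$ is $\gamma_1+\dots+\gamma_E$ plus $D$ times the largest later value;
- $c(Y_\nu)=c(Z_\nu)+\gamma_\nu$;
- $c(P)$ is $D$ times the largest later value;
- $c_1=C+F_0-1$, where $C=c(P)+\sum_\nu c(Z_\nu)$.

These values are nonincreasing and have polynomial length.

The columns after the first form a box-greedy program. Corollary 2 handles the columns $R_{is}$, one row at a time, and $P$ and the $Z_\nu$ are dominant. Consider a vector on later columns that is irredundant for $Y_\nu$. If it contains $Z_\nu$, it contains nothing else, since $Z_\nu\ge Y_\nu$. Otherwise its value is at most $c(Z_\nu)$ by Lemma 2.

It remains to compute $W_1$. Let $z$ be 1-irredundant of maximum value. The multiset consisting of $P$ and all $Z_\nu$ is 1-irredundant, with the last two rows as witnesses. So $c^Tz\ge C$, and by Lemma 2, $z$ contains $P$. The witness of $P$ must be the capacity row, so the other items have total at most $2^E-1$ there.

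We claim that $z$ has exactly one item from each pair $\{Y_\nu,Z_\nu\}$. Assume this for the indices above $\nu$. The remaining capacity $2^\nu-1$ permits at most one item from pair $\nu$. If there were none, Lemma 2 and the choice of $c(Z_\nu)$ would give $c^Tz<C$. The claim follows by downward induction.

Now consider any multiset made of $P$, one item from each pair, and some items $R_{is}$. Its total in row $i$ is $\sigma_i+t_i$, where $t_i$ is the contribution of the items $R_{is}$. The witnesses are as follows.

- The items $P$ and $Z_\nu$ always have one.
- An item $R_{is}$ has one exactly when $t_i\le s$, that is, when it is the only $R$-item in row $i$.
- An item $Y_\nu$ has one exactly when $d_i^\nu>0$ and $t_i\le d_i^\nu$ for some $i$. The capacity row is not a witness, because $P$ is present.

If $t_i=0$, adding $R_{i1}$ preserves all witnesses. So we may restrict attention to $t\in\{1,\dots,M\}^{k+1}$, and every such $t$ occurs. By (3.2),

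$$W_1=C+F_0+\max_tF(t).$$

Thus $W_1>c_1$ exactly when $G$ has a $k$-clique. $\square$

## 4. Fixed boxes and fixed right-hand sides

For a single knapsack instance, testing the greedy solution for optimality is hard (Kozen and Zaks (1994), Cerdeira and Barcia (1995)). We consider the intermediate problems in which only one of $b$ and $h$ varies.

*Instance.* A pure integer program with $c_1\ge\dots\ge c_n>0$.

*Question* (a), for $m=1$. Is the greedy solution optimal for $h=\mathbf 1$ and every $b$?

*Question* (b), for $m=2$. Is the greedy solution optimal for $h=\infty$ and every $b$?

*Question* (c), for $m=1$ and a given $b$. Is the greedy solution optimal for every $h\in\{0,1\}^n$?

**THEOREM 4.** *All three problems are coNP-complete. Problems* (a) *and* (b) *remain so when the columns after the first form a box-greedy program, with $u=\mathbf 1$ and $u=\infty$, respectively.*

*Proof.* We may assume that $b$ is integral. Membership in coNP is clear for (a) and (c).

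For (b), we follow Kozen and Zaks in taking a minimal counterexample $b$. Let $j$ be the first column with $A^j\le b$, and let $x$ be optimal. No optimal solution uses $j$, since otherwise $b-A^j$ would be a counterexample. If $x_k>0$, then $A^j\not\le b-A^k$, since otherwise the greedy solution for $b-A^k$, plus $e_k$, would be an optimal solution using $j$. Hence $x$ is $j$-irredundant, and Lemma 2 bounds its size. The greedy solution for $Ax\vee A^j\le b$ uses $j$, so its value is less than $c^Tx$. This gives a counterexample of polynomial length.

For hardness we use SUBSET SUM (Garey and Johnson (1979)). Given positive integers $s_1,\dots,s_T$ with sum $s$ and a target $1\le S\le s$, it asks for a set $U$ with $s(U):=\sum_{t\in U}s_t=S$. Put $H=2s+1$. In each construction, the greedy algorithm fails somewhere exactly when such a set exists.

(a) Take the following items, in order of decreasing value:

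| item | weight | value |
|---|---|---|
| light, levels $1\le t\le T+1$ | $H8^t$ | $H4^t$ |
| heavy, levels $1\le t\le T$ | $2H8^t+s_t$ | $2H4^t+s_t$ |
| last | $H$ | $3H$ |

Each weight exceeds the sum of the later weights. Each value exceeds the sum of the later values, by at most $3H$. So these items form a box-greedy program. List their subsets in increasing lexicographic order. Along this list, weight $a(\cdot)$ and value $c(\cdot)$ increase, and consecutive values differ by at most $3H$. The greedy algorithm returns the last subset that fits.

In front, place an item with

$$a_1=H\sum_{t=1}^{T+1}8^t+S+1,\qquad c_1=H\sum_{t=1}^{T+1}4^t+3H+S-1.$$

Suppose that $s(U)=S$. Let $X$ consist of the heavy items at the levels in $U$, the light items at the other levels, and the last item. Let $Y$ consist of the light items at the levels in $U$. For $b=a(X)$, we have $b-a_1=a(Y)+H-1$, so the greedy algorithm takes the first item and $Y$. But $c(X)=c_1+c(Y)+1$.

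Conversely, suppose that the algorithm fails for $b$. Then it takes the first item and some subset $Y$. Some feasible $X$ without the first item has $c(X)\ge c_1+c(Y)+1$. In particular, $Y$ has a successor $Y'$ in the list, and $a(Y')>b-a_1$. Therefore

$$a(X)-a(Y')\le a_1-1,\qquad c(X)-c(Y')\ge c_1+1-3H.\tag{4.1}$$

Subtract the incidence vector of $Y'$ from that of $X$. Denote the heavy, light, and last components of the difference by $\delta_t$, $\lambda_t$, and $\eta_0$, with $\delta_{T+1}=0$. For $t\ge1$, put $\eta_t=2\delta_t+\lambda_t-1\in[-4,2]$. Let $r=\sum_{t\le T}\delta_ts_t-S$. Then (4.1) reads

$$H\Big(\sum_{t\ge0}\eta_t8^t\Big)+r\le0,\qquad H\Big(3\eta_0+\sum_{t\ge1}\eta_t4^t\Big)+r\ge0.\tag{4.2}$$

Since $|r|<H$, the first expression in parentheses is nonpositive and the second is nonnegative.

Suppose that $\eta\ne0$, and let $t$ be the largest index with $\eta_t\ne0$. If $\eta_t>0$, the first expression is at least $8^t-4(8^t-1)/7>0$. If $\eta_t<0$, the second is negative: this is clear for $t=0$, and for $t\ge1$ it is at most

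$$-4^t+\tfrac23(4^t-4)+3=\tfrac13(1-4^t).$$

So $\eta=0$, and (4.2) gives $r=0$. Finally, $2\delta_t+\lambda_t=1$ forces $\delta_t\in\{0,1\}$. Thus $\delta$ describes a set with sum $S$.

(b) Put $N_t=H4^t$. The columns are, in order,

$$\begin{aligned}
&A^1=(N_{T+1},2T),\qquad Z_{T+1}=(N_{T+1},0),\\
&P_t=(3N_t,1),\quad Q_t=(3N_t,0),\quad Y_t=(N_t+s_t,1),\quad Z_t=(N_t,0)\qquad(t=T,\dots,1),\\
&R=(2S+1,0).
\end{aligned}$$

Let $c(R)=2s$. Give each $Z_t$, $Y_t$, and $Q_t$ a value equal to $D$ times the largest later value. With $\Lambda_t=c(Y_t)-c(Z_t)$, put

$$c(P_t)=c(Q_t)+2\Lambda_t-2s_t.$$

Since $D\ge3$ and $c(Z_t)\ge2s$,

$$2\Lambda_t-2s_t\ge c(Y_t)\ge\Lambda_t\ge0.\tag{4.3}$$

Finally, let $\Theta_0=\sum_{t=1}^T(2\Lambda_t-2s_t)$ and $c_1=c(Z_{T+1})+\Theta_0+2S-1$. The values are nonincreasing and have polynomial length.

The columns after the first form a box-greedy program. By Lemma 2, only the $P_t$ need checking. A vector on later columns that is irredundant for $P_t$ and avoids $Q_t$ has value at most $c(Q_t)$. If it contains $Q_t$, every further item must have row 2 as its witness. There is then at most one further item, of value at most $c(Y_t)$, and (4.3) applies.

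Let $g(b_1,b_2)$ be the greedy, and hence optimal, value on the columns after the first. When the algorithm reaches level $t\le T$, less than $4N_t$ remains in row 1. So its selection from $P_t,Y_t$ is one of

$$\text{nothing},\qquad Y_t,\qquad\text{two copies of }Y_t,\qquad P_t.\tag{4.4}$$

Call a vector made of one such selection per level a *pattern*. A pattern uses at most $2T$ units of row 2. Hence $g(b_1,b_2)=g(b_1,2T)$ for $b_2\ge2T$. We claim that

$$\Theta:=\max_{b_1}\big(g(b_1,2T)-g(b_1,0)\big)=\Theta_0+2\max\{s(U)\mid s(U)\le S\}.\tag{4.5}$$

For a pattern $x$ with total $\beta$ in row 1, let $\psi(x)=c^Tx-g(\beta,0)$. Clearly $\psi(x)\le\Theta$. Conversely, the greedy solution for $(b_1,2T)$ is a pattern $x$ plus a vector $x'$ that does not use row 2, and $g(b_1,0)\ge g(\beta,0)+c^Tx'$. Hence $\Theta=\max_x\psi(x)$.

Write $\beta=\sum_t d_tN_t+\sigma$, where $d_t=0,1,2,3$ in the four cases of (4.4), and $\sigma$ is the sum of the $s_t$ over the items $Y_t$ of $x$. Then $\sigma\le2s<N_1$. The greedy solution for $(\beta,0)$ therefore replaces every $P_t$ of $x$ by $Q_t$ and every $Y_t$ by $Z_t$, and adds $\lfloor\sigma/(2S+1)\rfloor$ copies of $R$. So level $t$ contributes

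$$0,\qquad\Lambda_t,\qquad2\Lambda_t,\qquad2\Lambda_t-2s_t$$

to $\psi(x)$ in the four cases, and $2s\lfloor\sigma/(2S+1)\rfloor$ is subtracted from the total.

By (4.3), replacing either of the first two selections by $P_t$ does not decrease $\psi$. After these replacements, let $U$ be the set of levels with two copies of $Y_t$. Then

$$\psi=\Theta_0+2s(U)-2s\left\lfloor\frac{2s(U)}{2S+1}\right\rfloor.$$

This equals $\Theta_0+2s(U)$ if $s(U)\le S$, and it is at most $\Theta_0$ otherwise. This proves (4.5).

If some $U$ has sum $S$, let $\beta$ attain $\Theta$ and take $b=(N_{T+1}+\beta,2T)$. The greedy value of the full program is $c_1+g(\beta,0)$. It is one less than the attainable value $c(Z_{T+1})+g(\beta,2T)$.

If there is no such $U$, then $c(Z_{T+1})+\Theta\le c_1$. For every $b\ge A^1$, we obtain

$$g(b)=c(Z_{T+1})+g(b_1-N_{T+1},2T)\le c_1+g(b_1-N_{T+1},0)\le c_1+g(b-A^1).$$

Hence $c_1x_1+g(b-x_1A^1)$ is nondecreasing over the feasible values of $x_1$, and the greedy solution is optimal.

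(c) Take items of weight $4s_t$ and value $2^{t+2}$ for $t=T,\dots,1$. Follow them by three items with weights $2,1,1$ and values $3,2,2$, and let $b=4S+2$. Each of the first $T$ values exceeds the sum of all later values. So, for any $h$, every optimal solution agrees with the greedy solution on these items.

If the greedy choice $U$ among them has $s(U)<S$, the last three items fit together, and the greedy solution is optimal. If some $U$ has $s(U)=S$, let $h$ offer $U$ and the last three items. The greedy algorithm then earns 3 from the remaining capacity 2, whereas 4 is possible. $\square$

## 5. Remarks and open problems

For pure integer programs, the ratio (2.3) also limits every deterministic rule that knows $A$, $c$, and $b$ but must fix $x_j$ before seeing $h_{j+1},\dots,h_n$. In the instance of Lemma 1, such a rule must accept item $j$, because all later bounds might be zero. It is then blocked exactly as the greedy algorithm is. So Theorem 2(c) finds a nearly best order for this entire class of rules.

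Theorem 4(b) uses general objective coefficients. Minimizing the number of coins, when the coins are vectors and all unit vectors are available, corresponds to the special objective $c_j=\sum_i a_{ij}-1$. We do not know whether Pearson's theorem extends to that objective in every fixed dimension.

The items in the proof of Theorem 4(a) are ordered by value, and also by weight. Our construction does not settle the complexity of that problem when the items are ordered by value per unit of weight.
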